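# Replicable Exploration by Rounding Down

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eaton, Hussing, Kearns and Sorrell showed that a near-optimal policy for a tabular Markov decision process can be learned *replicably* from episodes: two runs that share their internal randomness return the same policy with high probability. We give a short proof of this result through a simpler algorithm with a smaller sample bound. The algorithm estimates each transition distribution at most once, rounds the estimate down, and makes all of its decisions by computing in the rounded model. As in the original proof, the learned model and the sequence of exploration policies are also replicated. The argument uses only the Hoeffding and Chernoff bounds and planning in a known model.

## 1 Introduction

A learning algorithm is replicable if rerunning it on fresh data, with the same random seed, is likely to give exactly the same output (Impagliazzo et al., 2022). Reinforcement learning (RL) adds a difficulty, because the learner chooses where its data come from. A small discrepancy between two runs can change which states they explore, and with that everything they learn afterwards.

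Eaton et al. (2023) overcame this difficulty with a variant of R-max. Their algorithm declares a state-action pair known when a visit counter passes a random threshold. The counters differ between runs, so the proof must control both their growth and their drift apart. Later algorithms also stabilize some statistic of where the agent goes (see Section 5).

We observe that no such statistic has to be stabilized. Once two runs agree on the transition probabilities learned so far, they can *compute* the probability of reaching a new state, and they get the same number. If the learned probabilities are underestimates, this number is also a lower bound on the true probability of reaching that state. The proof therefore has two ingredients:

- a rounding lemma, which replicably estimates a distribution from below, and
- a coupling, which shows both that exploration succeeds and that the final policy is near-optimal.

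## 2 Preliminaries

### 2.1 Reinforcement learning

Let $\mathcal M=(\mathcal S,\mathcal A,R,P,\gamma,\mu)$ be a Markov decision process (MDP) with $S=|\mathcal S|$ states and $A=|\mathcal A|$ actions. The rewards $R(s,a)\in[0,1]$ are deterministic and known. The transition kernel $P$ and the initial distribution $\mu$ are unknown. We treat them together as $D=SA+1$ *rows* $P_x$, namely $P_\star=\mu$ and $P_{s,a}=P(\cdot\mid s,a)$.

**Episodic setting.** An episode starts at $s_0\sim\mu$ and lasts for $H\ge1$ transitions, which count as $H$ samples. The return of a policy is

$$J(\pi)=\mathbb E_\pi\sum_{h=0}^{N}\gamma^hR(s_h,a_h).$$

We allow both the return within an episode ($N\le H$) and the infinite-horizon return ($N=\infty$, $\gamma<1$). The reward that lies beyond the end of an episode is at most

$$\kappa=\begin{cases}0&\text{if }N\le H,\\ \gamma^{H+1}/(1-\gamma)&\text{if }N=\infty.\end{cases}$$

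A policy is $\varepsilon$-optimal if its return is within $\varepsilon$ of the maximum. We write $q(\pi,s)$ for the probability that $\pi$ visits $s$ at some time $h<H$.

**Models.** A *model* $\widehat P$ assigns to each row $x$ a nonnegative vector $\widehat P_x$ on $\mathcal S$ with sum at most $1$. It defines an MDP in which the missing mass of each row leads to an extra absorbing state with reward $0$. We write $\widehat J$ and $\widehat q$ for the quantities above in this MDP.

In a known MDP, deterministic policies maximizing $\widehat J$ or $\widehat q(\cdot,s)$ over all policies can be computed in polynomial time by dynamic or linear programming (Puterman, 1994). They may depend on the time step, but for $N=\infty$ the maximizer of $\widehat J$ can be taken stationary. We fix deterministic procedures for these computations, including tie-breaking.

### 2.2 Concentration

If $Z$ is binomial with $n$ trials and mean $\lambda$, the Hoeffding and Chernoff bounds state that

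$$\Pr[|Z-\lambda|>nw]\le2e^{-2nw^2}\quad(w>0),\qquad\qquad\Pr[Z\le\lambda/2]\le e^{-\lambda/8}.$$

## 3 Replicable reinforcement learning

**Definition 3.1** (Impagliazzo et al., 2022; Eaton et al., 2023). An RL algorithm is *$\rho$-replicable* if, on every MDP, two runs with the same internal randomness and independent environment randomness have different outputs with probability at most $\rho$.

Our target is the main theorem on exploration of Eaton et al. As usual, logarithms inside $O(\cdot)$ are read as at least $1$.

**Theorem 3.1** (Eaton et al., 2023, Theorem 4.2). *Let $\varepsilon,\rho\in(0,1)$ and $0<\delta<\rho/4$, and suppose that $1-\gamma>\frac{\sqrt\varepsilon\log^{1/4}(1/\delta)}{HA\log^{1/4}(1/\rho)}$. There is an efficient $O(\rho)$-replicable algorithm that, with probability at least $1-\delta$, finds an $\varepsilon$-optimal policy within $O(HSA/\varepsilon+H^2\log(1/\delta)/\varepsilon^2)$ iterations, using*

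$$O\left(\frac{S^7A^7H^6\log(1/\rho)}{\rho^2\varepsilon^5}+\frac{S^2A^2H^{10}\log^5(1/\delta)\log(1/\rho)}{\varepsilon^{10}}\right)\tag{1}$$

*samples.*

The statement presupposes that episodes are long enough for the return being optimized. We take this to mean $\kappa\le\varepsilon/2$, which is automatic for the return within an episode. Appendix A shows that the condition is necessary up to the factor $2$, and any constant below $1$ could replace $1/2$ in what follows.

The original proof also shows that the two runs build the same models and execute the same policies. We prove this stronger form.

## 4 Algorithm

### 4.1 Replicable estimation from below

Fix a grid width $w>0$ and a shift $u\in[1,2)$. For a list $Z$ of $n$ states with empirical distribution $f$, define

$$\mathsf{Round}_u(Z)(s)=w\cdot\max\{0,\lfloor f(s)/w-u\rfloor\}.$$

This vector is at most $f$ entrywise, so it can always serve as a row of a model. The next lemma is a one-sided form of the random-shift rounding of Saks and Zhou (1999) and Impagliazzo et al. (2022).

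**Lemma 4.1 (Rounding).** *Let $Z,Z'$ be independent lists of $n$ i.i.d. draws from a distribution $p$ on $\mathcal S$. Let $u$ be uniform on $[1,2)$ and independent of both.*

*(a) Except with probability $2Se^{-2nw^2}$, we have $p-4w\le\mathsf{Round}_u(Z)\le p$ entrywise.*

*(b) $\Pr[\mathsf{Round}_u(Z)\ne\mathsf{Round}_u(Z')]\le\sqrt{2S/n}\,/\,w$.*

*Proof.* Let $f,f'$ be the empirical distributions.

(a) By Hoeffding's bound, $|f(s)-p(s)|\le w$ for all $s$, except with the stated probability. In that case

$$w\lfloor f(s)/w-u\rfloor\in[f(s)-3w,\ f(s)-w]\subseteq[p(s)-4w,\ p(s)].$$

Taking the maximum with $0$ keeps the value in the last interval.

(b) For fixed reals $y\le y'$, the floors of $y-u$ and $y'-u$ differ only if $(y,y']$ contains a point of $u+\mathbb Z$. This has probability at most $y'-y$. Since $\mathbb E(f(s)-f'(s))^2\le2p(s)/n$, a union bound and Cauchy–Schwarz bound the probability of disagreement by

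$$\sum_s\frac{\mathbb E|f(s)-f'(s)|}{w}\le\sum_s\frac{\sqrt{2p(s)/n}}{w}\le\frac{\sqrt{2S/n}}{w}.\qquad\square$$

### 4.2 Replicable exploration

The algorithm resembles a graph search. It keeps a set $K$ of states whose rows have been learned. As long as the model says that some other state can be reached with probability at least $\theta$, it goes there and learns the rows of that state. Set

$$\theta=\frac{\varepsilon}{2S(H+1)},\qquad w=\frac{\varepsilon}{8S(H+1)^2},\qquad n=\left\lceil\frac1{w^2}\left(\frac{8D^2S}{\rho^2}+\ln\frac{4DS}{\delta}\right)\right\rceil,\qquad m=\left\lceil\frac{2n}{\theta}\right\rceil.$$

> **Algorithm 1.** Replicable search
>
> 1. Draw $u$ uniformly from $[1,2)$. This is the only internal randomness. Set $\widehat P\leftarrow0$ and $K\leftarrow\emptyset$.
> 2. Run $n$ episodes of a fixed policy and record their initial states. Set $\widehat P_\star$ to $\mathsf{Round}_u$ of these records.
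> 3. While some $s\notin K$ has $\max_\pi\widehat q(\pi,s)\ge\theta$, take the first such $s$ and compute a maximizer $\pi$. Add $s$ to $K$, and do the following for each action $a$:
>    - Run a batch of $m$ episodes of $\pi$, modified to play $a$ in state $s$.
>    - From each episode that visits $s$ before time $H$, record the state that follows the first visit.
>    - If there are fewer than $n$ records, abort. Otherwise set $\widehat P_{s,a}$ to $\mathsf{Round}_u$ of the first $n$ records.
> 4. Return $\widehat P$ and a policy $\widehat\pi$ maximizing $\widehat J$.

We first compare a model that lies below $P$ with the true MDP.

**Lemma 4.2 (Coupling).** *Let $\widehat P\le P$ entrywise, and let $\pi$ be any policy.*

*(a) $\widehat J(\pi)\le J(\pi)$, and $\widehat q(\pi,s)\le q(\pi,s)$ for all $s$.*

*(b) Suppose also that $\widehat P_x\ge P_x-4w$ for all $x\in\{\star\}\cup(K\times\mathcal A)$, and that $\widehat q(\pi,s)\le\theta$ for all $s\notin K$. Then $J(\pi)\le\widehat J(\pi)+\varepsilon+\kappa$.*

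*Proof.* Run $\pi$ in the true MDP. Whenever a state $s'$ is drawn from a row $x$, accept it with probability $\widehat P_x(s')/P_x(s')$. Cut the trajectory just before its first rejected state. What remains is distributed as a trajectory of $\pi$ in the model, up to absorption. Cutting only removes rewards and visits, which proves (a).

For (b), let $B$ be the event that one of $s_0,\dots,s_H$ is rejected, and consider the first rejection. If it occurs in a row of some $s\notin K$, then the model trajectory visited $s$ before time $H$. This has total probability at most $S\theta$. A draw from any other row $x$ is rejected with probability $\sum_{s'}(P_x(s')-\widehat P_x(s'))\le4Sw$. Hence

$$\Pr[B]\le S\theta+4(H+1)Sw=\frac{\varepsilon}{H+1}.$$

Cutting removes discounted reward at most $(H+1)\mathbf 1_B+\kappa$. Taking expectations proves (b). $\square$

**Theorem 4.1.** *Let $\varepsilon,\rho\in(0,1)$ and $0<\delta\le\rho/4$. Algorithm 1 runs in polynomial time, makes at most $S$ iterations of its main loop, and draws*

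$$O\left(\frac{S^7A^3H^6}{\rho^2\varepsilon^3}+\frac{S^4AH^6\log(1/\delta)}{\varepsilon^3}\right)\tag{2}$$

*samples. With probability at least $1-\delta$, it returns an $(\varepsilon+\kappa)$-optimal policy. With probability at least $1-\rho$, two runs that share $u$ execute the same sequence of policies, build the same sequence of models, and return the same policy.*

*Proof.* Each iteration adds a state to $K$, so there are at most $S$ iterations and $Dm$ episodes. Substituting the parameters into $DmH$ gives (2). The remaining work is $O(S^2)$ planning computations.

*Drawing the data in advance.* Before the run, draw a list $Z_x$ of $n$ i.i.d. states from $P_x$ for every row $x$, including rows that will never be learned. The lists are independent of each other and of $u$. Let the environment read the first $n$ recorded draws for row $x$ from $Z_x$, and make all other draws afresh. Whether a draw will be recorded is known before it is made, and no list entry is used twice. The distribution of the run is therefore unchanged.

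Put $\overline P_x=\mathsf{Round}_u(Z_x)$. At all times, each row $\widehat P_x$ equals $\overline P_x$ if it has been learned and $0$ otherwise.

*Convergence.* By Lemma 4.1(a), except with probability $2DSe^{-2nw^2}\le\delta/2$,

$$P_x-4w\le\overline P_x\le P_x\qquad\text{for all }x.\tag{3}$$

Call a batch *safe* if its policy $\pi$ was computed from a model with $\widehat P\le P$. This property is determined by the history of the run before the batch. Condition on any such history for a safe batch. Lemma 4.2(a) gives $q(\pi,s)\ge\theta$, and changing the action at $s$ does not affect the first visit to $s$. The number of records is thus binomial with mean at least $m\theta\ge2n$. By the Chernoff bound and a union bound, the probability that some safe batch aborts is at most $De^{-n/4}\le De^{-nw^2}\le\delta/2$.

Under (3), every batch is safe. So with probability at least $1-\delta$, (3) holds and the run does not abort. In that case (3) and the exit condition of the loop are the hypotheses of Lemma 4.2 for the final model, and for every policy $\pi$,

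$$J(\widehat\pi)\ge\widehat J(\widehat\pi)\ge\widehat J(\pi)\ge J(\pi)-\varepsilon-\kappa.$$

*Replicability.* Apart from the test for aborting, the algorithm sees its data only through the rounded rows. Hence the policies, models and output of a run that does not abort are a fixed function of $\overline P$. By Lemma 4.1(b), two runs have different $\overline P$ with probability at most $D\sqrt{2S/n}/w\le\rho/2$. Each run aborts with probability at most $\delta$. The runs therefore finish and agree except with probability $\rho/2+2\delta\le\rho$. $\square$

*Proof of Theorem 3.1.* Apply Theorem 4.1 with $\varepsilon/2$ in place of $\varepsilon$. The policy is $\varepsilon$-optimal because $\kappa\le\varepsilon/2$, and $S$ is within the bound on iterations. Write $X$ and $Y$ for the two terms of (1). The first term of (2) is at most $X$. The second is at most

$$S^6A^6H^6\log(1/\delta)/\varepsilon^6\le X^{4/5}Y^{1/5}\le X+Y.\qquad\square$$

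The lower bound on $1-\gamma$ stated in Theorem 3.1 was not used.

### 4.3 Limitations

Eaton et al. state their theorem for their algorithm RepRMAX. Our simplification comes from replacing that algorithm: we obtain each of the theorem's guarantees, but we do not analyze RepRMAX itself. The bound (2) improves on (1), yet its dependence on $S$ and $A$ is far from the best known. We have not run experiments.

## 5 Related work

The proof of Eaton et al. (2023) imports replicable statistical queries, an explore-or-exploit lemma and the simulation lemma. It then needs a martingale bound on visits to unknown pairs, an accounting of wasted visits, and an induction that compares the drift between two sets of counters with a random threshold. Here Lemma 4.1 replaces the first imported result and Lemma 4.2 replaces the other two. The remaining steps have no counterpart. For the generative model, where no exploration is needed, Karbasi et al. (2023) already give a short argument that estimates the optimal $Q$-function and rounds it.

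We know of three later approaches to replicable exploration. Hopkins et al. (2026) use only $\tilde O(S^2A\,\mathrm{poly}(H)/(\rho^2\varepsilon^2))$ samples, or about $S$ times as many in polynomial time. They average many runs of a $Q$-learning explorer, select ignorable states by correlated sampling, and perform backward induction with a replicable best-arm procedure. Zhang et al. (2025) study list replicability, using one random threshold for reaching probabilities and another for near-optimal actions. Eaton et al. (2025) treat linear MDPs. Their exploration policies, like ours, are computed from rounded estimates, but these include the covariance of the visited features, and their analysis builds on that of LSVI-UCB. Each of these works has goals beyond Theorem 3.1. As a route to that theorem, each needs a step that stabilizes visitation statistics, which the present proof avoids.

Our tools all have precedents. Growing a known set by planning in an estimated model goes back to Kearns and Singh (2002) and Brafman and Tennenholtz (2002). Jin et al. (2020) target states one at a time and ignore those that are hard to reach. Barnea et al. (2026), in a non-replicable setting, compare reaching probabilities in an estimated model with a fixed threshold and use a sink for the other states. Ashok et al. (2019) bound reachability values using lower estimates of transition probabilities, giving the missing mass value zero in the lower bound. Drawing samples in advance is a standard device in bandit theory (Lattimore and Szepesvári, 2020). Our contribution is to combine these ideas with random-shift rounding so that the whole exploration process is a function of the rounded rows.

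## 6 Conclusion & future work

Replicable exploration of a tabular MDP reduces to replicably estimating $SA+1$ fixed distributions from below. The analysis uses the rounding only through Lemma 4.1, so other one-sided estimators could take its place. It would be interesting to know whether an argument of similar length can reach the $S^2A$ dependence of Hopkins et al.

## A The length of an episode

**Observation A.1.** *Let $N=\infty$ and $\varepsilon<\kappa$. No algorithm, replicable or not, returns an $\varepsilon$-optimal policy $\pi:\mathcal S\to\mathcal A$ with probability greater than $1/2$ on every MDP.*

*Proof.* Take a chain $0\to1\to\dots\to H$ that starts at $0$ and advances under both of two actions. At state $H$, one action leads to an absorbing state with reward $1$, and the other to an absorbing state with reward $0$. All other rewards are $0$. Exchanging the two actions at $H$ gives a second MDP.

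Episodes end on reaching $H$, so they are identical in the two MDPs. In one of them, the algorithm picks the wrong action with probability at least $1/2$ and loses $\sum_{h>H}\gamma^h=\kappa$. $\square$

The explicit hypotheses of Theorem 3.1 do not exclude this example. They hold for $A=2$, $\rho<1/4$, $\delta=\rho^2$ and $\gamma=1-1/H$, where $\kappa\ge H/8\ge1$ once $H\ge8$. For the infinite-horizon return, any proof of that theorem therefore needs a condition on $\kappa$ such as the one in Section 3.
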